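# A short proof of the lower bound for testing monotonicity of distributions over a matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Fischer, Rubinfeld and Valiant proved that testing whether a distribution is monotone over a directed matching with $n$ edges takes $n^{1-o(1)}$ samples. Aliakbarpour, Gouleakis, Peebles, Rubinfeld and Yodpinyanee later obtained the optimal bound $\Omega(n/\log n)$. We give a short, self-contained proof of the optimal bound. The hard instances come from an explicit formula on roots of unity. Rejection sampling then turns them into coin-tossing experiments that are identically distributed outside one unlikely event. The proof needs no Poissonization, linear programming duality or polynomial approximation.

## 1 Introduction

A distribution $\mathsf p$ on a poset is *monotone* if $\mathsf p(x)\le \mathsf p(y)$ whenever $x\preceq y$. A monotonicity tester sees independent samples from $\mathsf p$ and must tell monotone distributions from those that are far from monotone in $L_1$ distance.

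The main theorem of Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10, Theorem 5] says that this is hard even when the poset consists of $n$ unrelated pairs $x_i\prec y_i$. For every proximity parameter below an absolute constant, $n^{1-o(1)}$ samples are needed. Their nearly linear bounds for other posets all derive from this one. Here we prove it, in its sharp form, from first principles.

### 1.1 Previous Work

The proof in [BFRV10] passes to a symmetric property of pairs of distributions. It approximately matches the moments of two such pairs by a five-step modification, controlled by bounds on inverse Vandermonde matrices. It then applies Valiant's Wishful Thinking theorem [Val08]. The resulting bound is $n/2^{O(\sqrt{\log n})}$.

The closest work to ours is that of Aliakbarpour et al. [AGP+19], who proved the bound $\Omega(n/\log n)$ through an auxiliary property called bigness. We borrow the shape of their instances. One side of the matching has constant weights. The other has independent random weights, which are bounded away from zero in one case and often zero in the other. They obtain these weights from an optimization problem, which they relate to a linear program of Wu and Yang [WY19] and thereby to the best polynomial approximation of $1/x$. They then compare Poissonized histograms of approximately normalized vectors. Moment matching in distribution testing goes back to [RRSS07].

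Our ingredients also have precedents.

* The real parts of the roots of $z^M=1$ and of $z^M=-1$ have equal low moments. This appears in [DKS15], and Cheng, Kane and Zheng [CKZ23] use it to perturb a base distribution in lower bounds for monotonicity on grids. They weight the roots uniformly, so the extreme value has probability only $1/M$.
* The weights we put on the roots are the values of the classical Jackson kernel. Other explicit ways to match $L$ moments on a range of size $O(L^2)$ are known from quantum query complexity [Špa08, KMSS26].
* Rejection sampling is due to von Neumann [vN51]. It is well known that $L$ tosses of a coin reveal only the first $L$ moments of its random bias; see [TKV17, CKZ23].

To our knowledge, these ingredients have not previously been combined as they are below.

### 1.2 Our Results and Techniques

**The matching.** We show that for large $n$ and every $\epsilon\le 1/10$, testing monotonicity over the matching takes more than $n/(50\log_2 n)$ samples. This contains Theorem 5 of [BFRV10]. The proof has two steps.

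The first step writes down two random weights in $[0,4L^2]$ with the same first $L\approx\log n$ moments. One is always at least $1$. The other has bounded mean and is zero with constant probability. Checking this takes only geometric sums, and it replaces the linear program and the approximation theory.

The second step generates samples by repeatedly picking a uniform element and tossing a coin, with bias proportional to its weight, to decide whether to keep it. In $nL/3$ trials it is unlikely that any coin is tossed more than $L$ times. If none is, the record of the trials has exactly the same law for both kinds of weights. An $\Omega(1/L^2)$ fraction of the trials yield a sample, so $\Omega(n/L)$ samples do not suffice. This step replaces Poissonization and the estimates on Poisson mixtures. It also normalizes the weights automatically.

**Consequences.** The same two lemmas handle the posets built from stars in [BFRV10]. They also give a bound that grows as $1/\epsilon$ down to $\epsilon=1/\log^2 n$.

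### 1.3 Preliminaries

Logarithms are to base $2$. A distribution $\mathsf p$ is *$\epsilon$-far from monotone* if $\|\mathsf p-\mathsf q\|_1\ge\epsilon$ for every monotone distribution $\mathsf q$.

**Definition 1** *An $\epsilon$-tester for monotonicity is a randomized algorithm that receives a fixed number of independent samples from $\mathsf p$. It accepts with probability at least $2/3$ when $\mathsf p$ is monotone, and at most $1/3$ when $\mathsf p$ is $\epsilon$-far from monotone.*

For nonnegative weights $w$ on a finite set, not all zero, we write $\mathsf p_w(v)=w(v)/\sum_u w(u)$. To run an algorithm on $\mathsf p_w$ for a random $w$ means to draw $w$ once and then supply independent samples from $\mathsf p_w$.

A *trigonometric polynomial* of degree at most $d$ is a function $\sum_{|j|\le d}c_jz^j$ on the unit circle. Its *constant term* is $c_0$.

## 2 Lower Bounds

Section 2.1 contains the whole proof of the main theorem and uses none of the cited results.

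### 2.1 Testing monotonicity with respect to the matching

**Definition 2** *The matching poset $M_n$ has elements $x_1,\dots,x_n,y_1,\dots,y_n$. Its only strict relations are $x_i\prec y_i$ for $1\le i\le n$.*

**Theorem 3** *For all sufficiently large $n$ and all $\epsilon\in(0,1/10]$, every $\epsilon$-tester for monotonicity over $M_n$ uses more than $n/(50\log n)$ samples.*

**Proof** We first note that violations on disjoint pairs add up.

**Claim 4** *Let $x_i\prec y_i$ be disjoint pairs in a poset. For every distribution $\mathsf p$ and every monotone distribution $\mathsf q$,*
$$\|\mathsf p-\mathsf q\|_1\ \ge\ \sum_i\max\{\mathsf p(x_i)-\mathsf p(y_i),\,0\}.$$

**Proof** Since $\mathsf q(x_i)\le\mathsf q(y_i)$, the $i$th term is at most $|\mathsf p(x_i)-\mathsf q(x_i)|+|\mathsf p(y_i)-\mathsf q(y_i)|$. ∎

Next we construct the random weights.

**Lemma 5** *For every integer $L\ge1$ there are random variables $X,Y$ with values in $[0,4L^2]$ and the same first $L$ moments, such that*
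$$X\ge1\ \text{ always}\qquad\text{and}\qquad \Pr[Y=0]\ \ge\ \frac{1+\mathbb E Y}{9}.$$

**Proof** For $|z|=1$, put
$$F(z)=\left|\frac{1+z+\dots+z^{L-1}}{L}\right|^2,\qquad f(z)=L^2|1-z|^2 .$$
Then $0\le F\le 1=F(1)$ and $0\le f\le4L^2$, and $f$ vanishes only at $z=1$. Since $\bar z=z^{-1}$, the functions $F$ and $f$ are trigonometric polynomials of degrees $L-1$ and $1$. The constant term of $F$ is $1/L$, and
$$F(z)f(z)=|1-z^L|^2=2-z^L-z^{-L}.\tag{1}$$

Let $R_+$ and $R_-$ be the sets of solutions of $z^{3L}=1$ and $z^{3L}=-1$, respectively. Over either set, $z^j$ sums to zero for $0<|j|<3L$. Hence:

> $(*)$ The sum of a trigonometric polynomial of degree less than $3L$ over $R_+$, or over $R_-$, is $3L$ times its constant term.

For $0\le j\le L$, the degree of $F^2f^j$ is at most $3L-2$, so its sums over $R_+$ and $R_-$ agree. Let $Z\ge F(1)^2=1$ be the common sum for $j=0$. Define
$$X=f(z)\ \text{ for a random } z\in R_-,\qquad Y=f(z)\ \text{ for a random } z\in R_+,$$
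where in both cases $z$ has probability $F(z)^2/Z$. The agreement of the sums for $j=1,\dots,L$ says that the first $L$ moments of $X$ and $Y$ are equal.

If $z\in R_-$, then $z^L$ is a cube root of $-1$, so $|1-z^L|\ge1$. By (1), $f(z)\ge F(z)f(z)\ge1$. Thus $X\ge1$.

Finally, $\Pr[Y=0]=1/Z$, while $F\le 1$, (1) and $(*)$ give
$$Z\,(1+\mathbb EY)=\sum_{z\in R_+}F\cdot(F+Ff)\ \le\ \sum_{z\in R_+}F\cdot(3-z^L-z^{-L})=3L\cdot\frac3L=9 .$$
Here $z^{\pm L}F$ has no constant term because $F$ has degree $L-1$. ∎

The next lemma shows that weights with equal moments are hard to tell apart from samples.

**Lemma 6** *Let $V$ have $N\ge4$ elements, and put $L=\lceil\log N\rceil$ and $T=\lfloor NL/6\rfloor$. Let $w,w':V\to[0,B]$ be random functions, each with independent values, and each always having average at least $a>0$ over $V$. Suppose that $w(v)$ and $w'(v)$ have the same first $L$ moments for every $v$.*

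*Put $m=aT/B$. For any algorithm that uses $k\le m/2$ samples, the probabilities of accepting $\mathsf p_w$ and $\mathsf p_{w'}$ differ by at most $4/m+(e/3)^L$.*

**Proof** Draw $w$ and perform $T$ independent trials. In each trial, pick a uniform $v\in V$ and toss a coin that shows heads with probability $w(v)/B$. The *transcript* is the list of all picks and tosses. If there are at least $k$ heads, run the algorithm on the first $k$ picks that got heads. Otherwise reject. This simulation uses $w$ only through the transcript.

First fix $w$. Conditioned on which trials show heads, the picks in those trials are independent samples from $\mathsf p_w$. The number of heads is binomial with mean $\mu\ge m\ge2k$. By Chebyshev's inequality, it is below $k$ with probability at most $4/\mu\le4/m$. So if the algorithm accepts $\mathsf p_w$ with probability $\alpha$, the simulation accepts with probability in $[\alpha-4/m,\alpha]$. This remains true after averaging over $w$, and the same argument applies to $w'$.

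It now suffices to show that the transcripts for $w$ and $w'$ are within total variation distance $(e/3)^L$. The picks are independent of the weights, so condition on them. A given sequence of tosses, with $h_v$ heads and $t_v$ tails at each element $v$, then has probability
$$\prod_{v\in V}\mathbb E\left[\Big(\frac{w(v)}B\Big)^{h_v}\Big(1-\frac{w(v)}B\Big)^{t_v}\right].$$
If no element was picked more than $L$ times, every factor is the expectation of a polynomial of degree at most $L$ in $w(v)$. The product is then unchanged when $w'$ replaces $w$. The probability that some element is picked more than $L$ times is at most
$$N\binom TL N^{-L}\ \le\ N\Big(\frac{eT}{NL}\Big)^L\ \le\ 2^L\Big(\frac e6\Big)^L=\Big(\frac e3\Big)^L. \qquad ∎$$

To finish the proof of the theorem, put $N=2n$ and $L=\lceil\log N\rceil$. Take independent copies $X_i,Y_i$ of the variables in Lemma 5, and set
$$w(x_i)=w'(x_i)=1,\qquad w(y_i)=X_i,\qquad w'(y_i)=Y_i .$$
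Since $X_i\ge1$, the distribution $\mathsf p_w$ is always monotone. By Claim 4, the distance of $\mathsf p_{w'}$ from every monotone distribution is at least
$$\frac{|\{i:Y_i=0\}|}{\sum_i(1+Y_i)}.\tag{2}$$
The independent variables $\xi_i=10\cdot\mathbf 1[Y_i=0]-(1+Y_i)$ have absolute value $O(L^2)$. By Lemma 5, their mean is at least $\Pr[Y=0]\ge1/9$. By Chebyshev's inequality, $\sum_i\xi_i>0$ with probability $1-O(L^4/n)=1-o(1)$, and in that case (2) exceeds $1/10$.

An $\epsilon$-tester therefore accepts $\mathsf p_w$ with probability at least $2/3$, and accepts $\mathsf p_{w'}$ with probability at most $1/3+o(1)$. But Lemma 6 applies with $B=4L^2$ and $a=1/2$, for which
$$m=\frac{\lfloor nL/3\rfloor}{8L^2}=(1-o(1))\,\frac{n}{24\log n}.$$
With at most $m/2$ samples, the two acceptance probabilities would differ by $o(1)$. So for large $n$ the tester uses more than $m/2\ge n/(50\log n)$ samples. ∎

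### 2.2 Applications of the argument for the matching

We first recover Corollary 13 of [BFRV10]. An *up-set* is a subset of a poset that is closed under passing to larger elements. An *outward-directed star* is a center lying below a nonempty set of pairwise incomparable leaves.

**Corollary 7** *Fix $d\ge 1$. Suppose that a poset $P$ has an up-set $Q$ whose induced order is a disjoint union of $r$ outward-directed stars, each with at most $d$ leaves. For $\epsilon\le1/(10d)$, every $\epsilon$-tester for monotonicity over $P$ uses $\Omega(r/\log r)$ samples.*

**Proof** Let $x_i$ be the center of the $i$th star and $y_i$ one of its leaves. Weight these elements as above, with $N=|Q|$. Give the other leaves weight $1$, and give the elements outside $Q$ weight $0$.

Then $\mathsf p_w$ is monotone on $P$. The denominator of (2) grows by a factor of at most $d$, so $\mathsf p_{w'}$ is $\epsilon$-far from monotone with probability $1-o(1)$. Apply Lemma 6 with $V=Q$, $B=4L^2$ and $a=1/2$. ∎

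Adding a constant to all weights makes more trials succeed, which gives a better bound for small $\epsilon$.

**Corollary 8** *For all sufficiently large $n$ and all $\epsilon\in(0,1/10]$, every $\epsilon$-tester for monotonicity over $M_n$ uses*
$$\Omega\Big(\frac n{\log n}\cdot\min\Big\{\frac1\epsilon,\ \log^2n\Big\}\Big)$$
*samples.*

**Proof** In the proof of Theorem 3, add $h=\min\{L^2,\ \frac1{20\epsilon}-\frac12\}\ge0$ to every weight. The first $L$ moments still agree, and $\mathsf p_w$ is still monotone. The numerator of (2) is unchanged, and its denominator grows by a factor of at most $1+2h\le1/(10\epsilon)$. So $\mathsf p_{w'}$ is $\epsilon$-far from monotone whenever $\sum_i\xi_i>0$. Apply Lemma 6 with $B=5L^2$ and $a=h+\frac12\ge\min\{L^2,\frac1{20\epsilon}\}$. ∎

This implies the bound $\Omega(n\log^2(1/\epsilon)/\log n)$ that the argument of [AGP+19] gives for $\epsilon=\Omega(1/n)$.

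### 2.3 About the optimality of the bound

For fixed $\epsilon$, monotonicity over $M_n$ can be tested with $O(n/\log n)$ samples [AGP+19]. Theorem 3 therefore has the right order of growth.

The constant $1/10$ was chosen to keep the formulas short. Theorem 5 of [BFRV10] leaves its constant unspecified, but its proof closes by naming the range $\epsilon<1/6$. To cover that range, repeat the proof of Lemma 5 with the solutions of $z^{5L}=\pm1$ and with
$$F(z)=\left|\frac{1+z+\dots+z^{2L-1}}{2L}\right|^2,\qquad f(z)=\frac83L^2|1-z|^2\le 11L^2 .$$
For $j\le L$, the degree of $F^2f^j$ is at most $5L-2$, so the moments agree. If $z^{5L}=-1$, then
$$L^2|1-z|^2\ge|1-z^L|^2\ge2-2\cos(\pi/5)>3/8,$$
so $X\ge1$. Finally, $Ff=\frac23(2-z^{2L}-z^{-2L})$, which gives
$$Z(1+\mathbb EY)\le\frac{5L}{2L}\Big(1+\frac43\Big)=\frac{35}6 .$$
Hence $6\cdot\mathbf 1[Y=0]-(1+Y)$ has mean at least $1/35$. The rest of the proof, with $B=11L^2$, gives the bound $\Omega(n/\log n)$ for all $\epsilon\le1/6$.
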